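\documentclass[11pt,oneside,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\lsr}{\check\rho}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\clos}{clos}

\title[Limits of Gripenberg-like algorithms]{Limits of Gripenberg-like algorithms for the lower spectral radius on general cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Gripenberg-like algorithm of Guglielmi and Maiale approximates the lower spectral radius of a finite family of matrices, provided that all products are asymptotically rank-one and that an invariant cone meets the closure of the union of their secondary hyperplanes only at the origin. We show that, for general cones, three natural improvements of this theorem are impossible.

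First, no complexity estimate in terms of the matrices can be added. For families of boundedly many invertible rational $6\times6$ matrices with a strictly invariant cone, no computable function of the bit size bounds the degree of the products needed for a fixed accuracy, or the running time of any algorithm that receives only the matrices. Second, the closure cannot be dropped, even if every product is primitive on the cone. Gelfand's limit for positive antinorms can then fail by an arbitrary factor for five real $3\times3$ matrices, which is the least possible dimension, and the lower spectral radius of rational $6\times6$ matrices can be an uncomputable number. Third, it is undecidable whether a rational $6\times6$ family admits a cone satisfying the assumption. The same construction shows that domination is undecidable in every dimension $d\ge3$. The cones in our examples are not the nonnegative orthant.
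\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

The products of a finite family of matrices $\cF$ grow at exponential rates lying between two extremes, the joint spectral radius (JSR) and the lower spectral radius (LSR). The latter, introduced by Gurvits \cite{Gur} and denoted by $\lsr(\cF)$, is smaller than one exactly when some periodic switching law stabilizes the associated linear system.

The JSR of any finite family can be approximated by Gripenberg's algorithm \cite{Gri}. Moreover, by an inequality of Bochi \cite{Bo}, spectral radii of products reach a given relative accuracy at a degree bounded in terms of this accuracy and the dimension. For the LSR, lower bounds are usually obtained from an invariant cone $K$ and an antinorm on it \cite{GP}. Guglielmi and Zennaro \cite{GZ} proved that these bounds converge to the LSR, for every positive antinorm, under the assumption
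\begin{equation}\label{H}\tag{H}
\cF\text{ is asymptotically rank-one}\qquad\text{and}\qquad K\cap\clos\bigl(\cH(\cF)\bigr)=\{0\}.
\end{equation}
Here $\cH(\cF)$ is the union of the secondary hyperplanes of all products; see Section~\ref{sec:prelim}. Building on this Gelfand-type limit, Guglielmi and Maiale \cite{GM} designed a Gripenberg-like algorithm for the LSR and proved that it converges under \eqref{H}.

Their theorem suggests three questions. Can the cost of the algorithm be estimated from the matrices? Can the closure be omitted, so that \eqref{H} becomes a condition on each product separately? Can one test whether a suitable cone exists?

The classical negative results do not settle these questions. Tsitsiklis and Blondel \cite{TB} deduced that the LSR cannot be approximated in general from the undecidability of mortality. The latter is due to Paterson \cite{Pat} and has recently been extended to $2\times2$ matrices \cite{QSDL}. However, a family with a zero product is not asymptotically rank-one. Protasov \cite{Pro} proved that the existence of a common invariant cone is undecidable (see \cite{MP} for a practical approach), but his result concerns cones that need not be strictly invariant or satisfy \eqref{H}. Invertible families with a strictly invariant cone are in fact very regular. They are dominated, and the LSR is Lipschitz continuous near them by a theorem of Bochi and Morris \cite{BM}.

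\subsection{Main results of the article}

We answer the three questions in the negative.

\begin{enumerate}[label=(\roman*)]
\item \emph{Cost} (Theorem~\ref{thm:cost}). Consider families of boundedly many invertible rational $6\times6$ matrices with a strictly invariant cone. They satisfy \eqref{H}, and their LSR can be approximated. Nevertheless, for any fixed rational $\delta\in(0,1)$, no algorithm that receives the matrices distinguishes $\lsr=1$ from $\lsr<\delta$ within a computable time bound. The degree of the shortest stable product has no computable bound either, and this limits the algorithms of \cite{GM} whichever cone and antinorm they are given.

\item \emph{The closure} (Theorems~\ref{thm:three} and~\ref{thm:uncomputable}). Suppose that every product has a power mapping $K\setminus\{0\}$ into the interior of $K$. This implies \eqref{H} without the closure, both for $\cF$ and for its transpose. Gelfand's limit can still fail by an arbitrary factor, for five explicit real $3\times3$ matrices, and dimension three is optimal. No other method can repair this, since the LSR of such a family of rational $6\times6$ matrices can be uncomputable.

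\item \emph{Testing the assumption} (Theorem~\ref{thm:undecidable}). For invertible rational $6\times6$ matrices, the existence of a cone satisfying \eqref{H} is undecidable, and so is the existence of a strictly invariant cone. Furthermore, $k$-domination of invertible rational $d\times d$ matrices is undecidable for all $d\ge3$ and $1\le k<d$.
\end{enumerate}

The last statement concerns a problem raised in \cite[Section~1.5]{BM}, where a test for domination is identified as a necessary step in a programme for computing the LSR. As recalled there, a test exists for pairs in $SL_2(\R)$ \cite{ABY}. Statement (ii) may be compared with the work of Kassel and Potrie \cite{KP}, who show that a uniform exponential gap between the eigenvalues of all products forces domination, while a gap for each product does not.

All these results come from one construction, which uses two known ideas. The first is to lower the growth rate by a matrix sending an expanding direction to a contracting one \cite{ABY,BM}. The second is to store two words in the digits of a triangular $3\times3$ matrix \cite{Pat}, or of a point of a self-affine set \cite{Du}. What we add is to place the connection along an \emph{aperiodic} word, so that no single product detects it, and to join the two sides at mismatched scales, so that no unwanted connection appears.

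\subsection{Outline of the article}

Section~\ref{sec:prelim} contains the background on cones, antinorms and domination. In Section~\ref{sec:construction} we attach a family of matrices to an infinite word and prove its properties. Section~\ref{sec:example} gives the example in dimension three. In Section~\ref{sec:rational} the word is the run of an automaton, which makes the matrices rational and yields the algorithmic lower bounds. Section~\ref{sec:conclusion} lists the cases that we leave open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower spectral radius}\label{sec:prelim}

All families are finite and norms are Euclidean. We write $\Sigma_k(\cF)$ for the set of products of degree $k$, that is, with $k$ factors from $\cF$, and $\Sigma(\cF)=\bigcup_{k\ge1}\Sigma_k(\cF)$. Then (see \cite{BM})
\begin{equation}\label{eq:lsr}
\lsr(\cF)=\lim_{k\to\infty}\min_{P\in\Sigma_k}\|P\|^{1/k}=\inf_{k\ge1}\min_{P\in\Sigma_k}\|P\|^{1/k}=\inf_{k\ge1}\min_{P\in\Sigma_k}\rho(P)^{1/k}.
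\end{equation}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that may depend on the fixed data (family, cone, antinorm), but not on the products or vectors that vary. A real number is \emph{computable} if an algorithm approximates it to any requested accuracy.

\subsection{Invariant cones}

A \emph{cone} is always closed, convex, salient and solid, and $K^*$ denotes the dual of $K$. A matrix $A$ is \emph{$K$-positive} if $A(K\setminus\{0\})\subset\inte K$; this is an open condition on $A$. The cone is \emph{strictly invariant} for $\cF$ if all members of $\cF$ are $K$-positive. A matrix is \emph{$K$-primitive} if it leaves $K$ invariant and has a $K$-positive power.

A nonzero matrix leaving $K$ invariant cannot annihilate an interior point. By compactness, for fixed $x_0\in\inte K$,
\begin{equation}\label{eq:interior}
\|Ax_0\|\asymp\|A\|\qquad\text{for all $A$ with }AK\subset K.
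\end{equation}

A matrix $A$ is \emph{asymptotically rank-one} if it has a simple nonzero eigenvalue that exceeds all the others in modulus. We denote by $v_A$ and $\ell_A$ corresponding right and left unit eigenvectors. The \emph{secondary hyperplane}, spanned by the other generalized eigenspaces, is $H_A=\ell_A^\perp$. A family is asymptotically rank-one if all its products are, and then $\cH(\cF)=\bigcup_{P\in\Sigma(\cF)}H_P$.

We use the Perron--Frobenius theorem in the following form \cite[Chapter~1]{BP}. If $AK\subset K$, then $K$ and $K^*$ contain a right and a left eigenvector for $\rho(A)$. If $A$ is $K$-primitive, then it is asymptotically rank-one and these eigenvectors lie in $\inte K$ and $\inte K^*$.

Since $|\ell_P^Tx|$ is the distance from $x$ to $H_P$, an asymptotically rank-one family with invariant cone $K$ satisfies \eqref{H} if and only if, choosing $\ell_P\in K^*$,
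\begin{equation}\label{eq:Hquant}
\ell_P^Tx\gtrsim\|x\|\qquad\text{for all }P\in\Sigma(\cF),\ x\in K.
\end{equation}

\begin{definition}
Let $K$ be invariant for $\cF$. The family is \textbf{productwise primitive} on $K$ if every product is $K$-primitive. It is \textbf{uniformly primitive} on $K$ if, for some $k$, all products of degree $k$ are $K$-positive.
\end{definition}

A productwise primitive family is asymptotically rank-one and satisfies
\[
K\cap\cH(\cF)=\{0\},\qquad K^*\cap\cH(\cF^T)=\{0\}.
\]
The following standard facts are the positive results against which our examples should be read. The argument for (2) goes back to Wolfowitz \cite{Wo}.

\begin{proposition}\label{prop:standard}
Let $K$ be an invariant cone for $\cF$.
\begin{enumerate}[label=(\arabic*)]
\item If $\cF$ is uniformly primitive on $K$, then \eqref{H} holds. If moreover its matrices are invertible, then $\cF$ has a strictly invariant cone.
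\item If $\cF$ is productwise primitive on $K$ and $K$ is polyhedral, then $\cF$ is uniformly primitive on $K$.
\item If \eqref{H} holds and the entries are computable, then $\lsr(\cF)$ is computable.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let all products of degree $k$ be $K$-positive. For every product $P$ the power $P^k$ is $K$-positive, and $\ell_P\in U^TK^*$ for some $U\in\Sigma_k$. The unit vectors of these finitely many sets form a compact subset of $\inte K^*$, which gives \eqref{eq:Hquant}.

For the second claim, put $\Sigma_0=\{\mathrm{Id}\}$ and fix $y\in\inte K^*$. Choose cones $K=K_0,\dots,K_{k-1}$ with $K_j\setminus\{0\}\subset\inte K_{j+1}$. Take them so close to $K$ that $P(K_{k-1}\setminus\{0\})$ lies in $\inte K$ when $P$ has degree $k$, and in $\{y^Tx>0\}$ when $P$ has smaller degree. Then $K'=\sum_{j<k}\sum_{P\in\Sigma_j}PK_j$ is a cone. Each $A\in\cF$ maps $P(K_j\setminus\{0\})$ into the interior of $APK_{j+1}$ if $j<k-1$, and into $\inte K$ if $j=k-1$. So $K'$ is strictly invariant.

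(2) A $K$-primitive matrix preserves both $K\setminus\{0\}$ and $\inte K$. Let $k$ be the number of faces of $K$. If a product of degree $k$ is not $K$-positive, it has a trajectory $x_0,\dots,x_k$ in $\partial K\setminus\{0\}$. Two of these points lie in the relative interior of the same proper face. The product leading from one to the other preserves this face, so it is not $K$-primitive.

(3) By \eqref{eq:Hquant}, $\|Px\|\asymp\ell_P^TPx\asymp\rho(P)\|x\|$ on $K$. By \eqref{eq:interior} this gives $\|Px\|\asymp\|P\|\|x\|$ on $K$. Hence $\|PP'\|\ge c\|P\|\|P'\|$ for all products and some rational $c>0$. With $b_k=\min_{P\in\Sigma_k}\|P\|$ we obtain $(cb_k)^{1/k}\le\lsr(\cF)\le b_k^{1/k}$ for every $k$.
\end{proof}

\subsection{Antinorms and Gelfand's limit}

An \emph{antinorm} on $K$ is a continuous, concave, positively homogeneous function $a\colon K\to[0,\infty)$ that is not identically zero. It is \emph{positive} if it vanishes only at the origin, in which case $a(x)\asymp\|x\|$. If $K$ is invariant for $\cF$, set
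\[
a(P)=\inf_{a(x)=1}a(Px),\qquad \alpha_k(\cF)=\min_{P\in\Sigma_k}a(P)^{1/k},\qquad \alpha(\cF)=\sup_{k\ge1}\alpha_k(\cF).
\]

\begin{theorem}[\cite{GP,GZ}]\label{thm:GZ}
For every antinorm on an invariant cone, $a(PP')\ge a(P)a(P')$ and $\alpha(\cF)\le\lsr(\cF)$. If $\alpha_1(\cF)>0$, then $\alpha_k(\cF)\to\alpha(\cF)$. If \eqref{H} holds and the antinorm is positive, then $\alpha(\cF)=\lsr(\cF)$.
\end{theorem}

We need two features of the algorithms in \cite{GM}. In all versions, the upper bound at step $k$ is $\rho(P)^{1/j}$ for a product $P$ of degree $j\le k$. In the version with a fixed antinorm, the lower bound $t_k$ is such that every product of degree $k$ has an initial segment $P$, of some degree $j$, with $a(P)\ge t_k^j$. Cutting long products into such segments shows that $t_k\le\alpha(\cF)$ whenever $\alpha_1(\cF)>0$.

\subsection{Domination}

Let $\sigma_1\ge\dots\ge\sigma_d$ denote singular values. A family $\cG$ of invertible matrices is \emph{$k$-dominated} if $\sigma_{k+1}(P)/\sigma_k(P)$ tends to zero exponentially in the degree of $P$, uniformly over $P\in\Sigma(\cG)$.

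By \cite[Theorem~B]{BG}, in the form given in \cite[Definition~1.1]{BM}, $\cG$ is $1$-dominated if and only if it has a \emph{multicone}. This is a nonempty relatively closed set $M\subset\R^d\setminus\{0\}$, stable under nonzero scalars and disjoint from some hyperplane, such that $AM\subset\inte M$ for all $A\in\cG$. We recall a well-known consequence.

\begin{lemma}\label{lem:quasi}
If $\cG$ is $1$-dominated, then $\|PP'\|\gtrsim\|P\|\|P'\|$ for all $P,P'\in\Sigma(\cG)$.
\end{lemma}

\begin{proof}
Let $M_0=\bigcup_{A\in\cG}AM$. There is $\eta>0$ such that $M$ contains the ball of radius $\eta$ around each unit vector $x\in M_0$. The vectors $y$ with $y^\perp\cap M=\emptyset$ form a nonempty open set, which contains a basis $y_1,\dots,y_d$. The functional $y_j^TP$ has no zero in the ball, so $|y_j^TPx|\ge\eta\|P^Ty_j\|$. Hence $\|Px\|\gtrsim\|P\|\|x\|$ on the invariant set $M_0$. Apply this twice.
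\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A family attached to an infinite word}\label{sec:construction}

\subsection{Basic construction}\label{subsec:basic}

The construction depends on the following data.
\begin{itemize}
\item A number $r\in\{1,2\}$, an alphabet of integers $I\subset\{4,\dots,D\}$, and an integer $\beta\ge32D$. We put $B=\beta^2$.
\item For each $i\in I$, parameters $q_i\in[0,D]$, $\gamma_i\in[0,2D]$, $\kappa_i\in(0,1]$, and a weight $\mu_i\in\{1,\beta\}$. The letter $i$ is \emph{light} if $\mu_i=1$ and \emph{heavy} if $\mu_i=\beta$.
\item An infinite word $\omega=\omega_0\omega_1\cdots$ over $I$, and a set $I_0\subset I$ containing $\omega_0$.
\end{itemize}
Let $N\in\{1,2,\dots,\infty\}$ be the first index with $\omega_N\notin I_0$. Write $\omega|k=\omega_0\cdots\omega_{k-1}$, let $h(k)$ be the number of heavy letters in $\omega|k$, and set
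\[
\theta=\inf\{h(k)/k:\ k\in\N,\ 1\le k\le N\}.
\]
We say that the data are \emph{aperiodic} if no nonempty word has all its powers among the factors of $\omega|N$. This is automatic when $N<\infty$.

Points of $\R^r$ are written $p=(s,u)$. When $r=1$, the coordinate $u$ and the parameters $\gamma_i,\kappa_i$ are omitted, and $u$ is read as $0$ in all formulas. Consider the affine contractions
\[
\phi_i(s,u)=\Bigl(i+\frac{s-q_i}{B},\ \frac{\gamma_i+\kappa_iu}{B}\Bigr),\qquad i\in I.
\]
On the box $Y=[-1,D+1]\times[-1,1]$ they satisfy
\begin{equation}\label{eq:box}
\phi_i(Y)\subset\{|s-i|\le0.01,\ |u|\le0.01\}\subset Y.
\end{equation}
There is a unique bounded sequence $p_n=(s_n,u_n)$ with $p_n=\phi_{\omega_n}(p_{n+1})$ for all $n\ge0$, and it lies in $Y$. Define
\begin{equation}\label{eq:Psi}
\begin{gathered}
\tau=s_0-u_0,\qquad \Lambda(p)=s-u-\tau,\\
\Psi(p,p')=s-s'+\beta\Lambda(p')+\Lambda(p)\Lambda(p').
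\end{gathered}
\end{equation}
Note that $\Psi(p_0,p_0)=0$.

Put $\hat p=(1,p)^T\in\R^{r+1}$, and define matrices $G_i$ and $J$ by
\[
G_i\hat p=\mu_i\,\widehat{\phi_i(p)},\qquad \hat p^TJ\hat p'=\Psi(p,p').
\]
The $G_i$ are triangular and invertible. The matrix $J$ is invertible too. Indeed, in the basis of affine functions $(1,\Lambda)$ for $r=1$, or $(1,s,\Lambda)$ for $r=2$, the form $\Psi$ has the matrix
\[
\begin{pmatrix}0&\beta-1\\1&1\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}0&-1&\beta\\1&0&0\\0&0&1\end{pmatrix}.
\]

For a matrix $A$ of order $r+1$, let $\widetilde A$ be the operator $S\mapsto ASA^T$ on symmetric matrices, with the entries of $S$ as coordinates. Its order is $3$ if $r=1$ and $6$ if $r=2$. The map $A\mapsto\widetilde A$ is multiplicative, with $\rho(\widetilde A)=\rho(A)^2$ and $\|\widetilde A\|\asymp\|A\|^2$. Our two families are
\begin{equation}\label{eq:families}
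\cG=\{G_i,\,G_i^T:\ i\in I_0\}\cup\{R\},\qquad \cF=\{\widetilde A:\ A\in\cG\},
\end{equation}
where $R=4\beta\,G_{\omega_0}^TJG_{\omega_0}$.

\begin{theorem}\label{thm:main}
The families \eqref{eq:families} have the following properties.
\begin{enumerate}[label=(\alph*)]
\item For every integer $k$ with $1\le k\le N$,
\[
\beta^{2\theta-2}\le\lsr(\cF)\le\beta^{(6+4h(k)-4k)/(2k-1)}.
\]
\item If the data are aperiodic, then $\cF$ is productwise primitive on some cone.
\item If $N<\infty$, then $\cG$ is $1$-dominated and $\cF$ has a strictly invariant cone.
\item If $N=\infty$ and $\liminf_k h(k)/k=\theta$, then $\cG$ is not $1$-dominated, $\lsr(\cF)=\beta^{2\theta-2}$, and
\[
\alpha(\cF)\le\beta^{-2}\lsr(\cF)
\]
for every positive antinorm on every invariant cone of $\cF$.
\end{enumerate}
\end{theorem}

\begin{proof}
The four statements are Lemmas~\ref{lem:bounds}, \ref{lem:primitive}, \ref{lem:finite} and~\ref{lem:infinite} below.
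\end{proof}

\subsection{Proof of the main result}\label{subsec:proof}

Let $I_0^+$ be the set of nonempty words over $I_0$. For $w=w_1\cdots w_j$ we write
\[
\phi_w=\phi_{w_1}\circ\dots\circ\phi_{w_j},\qquad G_w=G_{w_1}\cdots G_{w_j},\qquad \mu_w=\mu_{w_1}\cdots\mu_{w_j}.
\]
Let $n(w)$ be the length of the longest common prefix of $w$ and $\omega$, so that $n(w)\le N$ for $w\in I_0^+$. Finally, set
\[
Q=[-1,1]^r,\qquad Z=\clos\bigcup_{w\in I_0^+}\phi_w(Q),\qquad \xi(p)=|s-s_0|.
\]
The set $Z$ is compact with nonempty interior, and $\phi_i(Q\cup Z)\subset Z$ for $i\in I_0$.

The first lemma shows that $(p_0,p_0)$ is the only possible zero of $\Psi$ on $Z\times Z$. The reason is that $p$ contributes to $\Psi$ at even powers of $\beta$ and $p'$ at odd powers.

\begin{lemma}[Separation of scales]\label{lem:scales}
For $w\in I_0^+$ and $z\in Q$,
\begin{equation}\label{eq:depth}
\tfrac12B^{-n(w)}\le\xi(\phi_w(z))\le2D\,B^{-n(w)}.
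\end{equation}
For all $p,p'\in Z$,
\begin{equation}\label{eq:scales}
\tfrac12\max\{\xi(p),\xi(p')\}\le|\Psi(p,p')|\le3\beta\max\{\xi(p),\xi(p')\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $p=\phi_w(z)$ and $n=n(w)$. Then $p=\phi_{\omega|n}(p^\circ)$, where either $p^\circ\in Q$, or $p^\circ\in\phi_j(Y)$ with $j\ne\omega_n$. Since $p_0=\phi_{\omega|n}(p_n)$,
\[
s-s_0=B^{-n}(s^\circ-s_n),\qquad|u-u_0|\le B^{-n}|u^\circ-u_n|.
\]
By \eqref{eq:box}, in the first case $|s^\circ-s_n|\ge2.99$ and $|u^\circ-u_n|\le1.01$. In the second case $|s^\circ-s_n|\ge0.98$ and $|u^\circ-u_n|\le0.02$. In both cases $|s^\circ-s_n|\le D+2\le2D$. This proves \eqref{eq:depth}, and also $|u-u_0|\le\frac12\xi(p)$. As $\Lambda(p)=(s-s_0)-(u-u_0)$, we get
\[
\tfrac12\xi(p)\le|\Lambda(p)|\le\tfrac32\xi(p)\le3D.
\]

Let $p'=\phi_{w'}(z')$ be a second such point, with $n'=n(w')$. Write
\[
\Psi(p,p')=(s-s_0)+E,\qquad E=(\beta+\Lambda(p))\Lambda(p')-(s'-s_0).
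\]
Since $\beta\ge32D$, we have $\frac\beta4\xi(p')\le|E|\le2\beta\xi(p')$. This gives the upper bound in \eqref{eq:scales}. Together with \eqref{eq:depth} it also gives
\[
\frac{1}{16D}\,\beta^{2(n-n')+1}\le\frac{|E|}{\xi(p)}\le8D\,\beta^{2(n-n')+1}.
\]
The quotient is at least $2$ if $n\ge n'$, and at most $1/4$ if $n<n'$. Hence $|\Psi(p,p')|\ge\frac12\max\{\xi(p),|E|\}$, which gives the lower bound. Both bounds extend to $Z\times Z$ by continuity.
\end{proof}

Put $J_0=\mathrm{Id}$, $J_1=4\beta J$, and $\Psi_\iota(p,p')=\hat p^TJ_\iota\hat p'$ for $\iota\in\{0,1\}$. By \eqref{eq:box},
\begin{equation}\label{eq:Psi0}
\Psi_0(p,p')=1+ss'+uu'\ge1\qquad\text{on }Z\times Z.
\end{equation}
Let $e=\hat0=(1,0,\dots,0)^T$, and let $C$ be the cone generated by the vectors $\hat z$, $z\in Q$. Its dual is $C^*=\{x:\sum_{j\ge2}|x_j|\le x_1\}$. Thus $C^*\subset C$, and $\|x\|\le2|e^Tx|$ on $\pm C^*$. Since $Q$ is connected,
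\begin{equation}\label{eq:dual}
\hat z^Tx\ne0\ \text{ for all }z\in Q\quad\Longrightarrow\quad x\in\pm\inte C^*\subset\pm\inte C.
\end{equation}

\begin{remark}\label{rmk:symmetry}
The transposed family $\cG^T$ is obtained from $\cG$ by replacing $J$ with $J^T$. In the rest of this section, we use only the invertibility of $J$ and the symmetric estimate \eqref{eq:scales}. Every statement therefore holds for $\cG^T$ as well.
\end{remark}

A \emph{block} is a matrix $W=G_w^TJ_\iota G_{w'}$ with $w,w'\in I_0^+$ and $\iota\in\{0,1\}$. It satisfies
\begin{equation}\label{eq:block}
\hat p^TW\hat p'=\mu_w\mu_{w'}\,\Psi_\iota(\phi_w(p),\phi_{w'}(p')).
\end{equation}

\begin{lemma}[Blocks]\label{lem:blocks}
Let $\lambda=\beta^{\theta-1}$, and let $W=G_w^TJ_\iota G_{w'}$ be a block. Up to sign, $W$ and $W^T$ are $C$-positive, and
\begin{equation}\label{eq:growth}
|e^TWx|\ge\lambda^{|w|+|w'|-\iota}\,e^Tx\qquad\text{for }x\in C.
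\end{equation}
Every $P\in\Sigma(\cG)$ equals $G_v$ or $G_v^T$ for some $v\in I_0^+$, or becomes a product of blocks after a cyclic permutation of its factors. In the last case, its degree is the sum of the numbers $|w|+|w'|-\iota$ over these blocks.
\end{lemma}

\begin{proof}
Let $z,z'\in Q$, and note that $\beta^{-1}\le\lambda\le1$. If $\iota=0$, then $\hat z^TW\hat z'\ge1$ by \eqref{eq:Psi0}. If $\iota=1$, put $k=\min\{n(w),n(w')\}\le N$. Both $\mu_w$ and $\mu_{w'}$ are at least $\beta^{h(k)}\ge\beta^{\theta k}$, so Lemma~\ref{lem:scales} gives
\[
|\hat z^TW\hat z'|\ge\beta^{2\theta k}\cdot4\beta\cdot\tfrac14B^{-k}=\beta\lambda^{2k}\ge\lambda^{|w|+|w'|-1}.
\]
Taking $z=0$ proves \eqref{eq:growth}. Moreover, $\hat z^TW\hat z'$ has constant sign on $Q\times Q$. Up to this sign, $W$ and $W^T$ therefore map $C\setminus\{0\}$ into $\inte C^*\subset\inte C$.

Now replace each factor $R$ of $P$ by $G_{\omega_0}^TJ_1G_{\omega_0}$, and read the resulting string cyclically. Unless $P$ is of the form $G_v$ or $G_v^T$, some symbol $G_i$ is immediately followed by a symbol $G_j^T$. Cut the string at all such places; none of them is inside a factor $R$. Each piece is a block, and each symbol $J_1$ merges its two neighbours into a single factor of $P$.
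\end{proof}

\begin{lemma}[Lower and upper bounds]\label{lem:bounds}
The family $\cG$ is asymptotically rank-one, and Theorem~\ref{thm:main}(a) holds.
\end{lemma}

\begin{proof}
The matrix $G_v$ is triangular. Its first diagonal entry is $\mu_v\ge1$, and the others are positive and smaller. So $G_v$ and $G_v^T$ are asymptotically rank-one, with spectral radius at least $1$. Any other product $P\in\Sigma_j(\cG)$ is conjugate to a product of blocks, which is $C$-positive up to sign. Hence $P$ is asymptotically rank-one, and $\rho(P)\ge\lambda^j$ by \eqref{eq:growth}. By \eqref{eq:lsr}, $\lsr(\cF)=\lsr(\cG)^2\ge\lambda^2$.

For the upper bound, consider $P_k=G_{\omega|k}^TJ_1G_{\omega|k}\in\Sigma_{2k-1}(\cG)$. By \eqref{eq:block} and Lemma~\ref{lem:scales}, for $z,z'\in Q$,
\begin{equation}\label{eq:Pk}
|\hat z^TP_k\hat z'|\le\beta^{2h(k)}\cdot24D\beta^2B^{-k}\le\beta^{3+2h(k)-2k}.
\end{equation}
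The leading eigenvector of $P_k$ is parallel to some $\hat z'$ with $z'\in Q$, and then $\rho(P_k)=|e^TP_k\hat z'|$. So \eqref{eq:Pk} also bounds $\rho(P_k)$, and \eqref{eq:lsr} concludes the proof.
\end{proof}

We now prepare the construction of the cone. The vectors $\hat p$ with $p\in Z$ are said to be of the \emph{first kind}. The vectors
\[
x=G_w^TJ_\iota\hat p,\qquad w\in I_0^+,\quad\iota\in\{0,1\},\quad p\in Z,
\]
are of the \emph{second kind}. They satisfy
\begin{equation}\label{eq:second}
\hat z^Tx=\mu_w\Psi_\iota(\phi_w(z),p)\qquad\text{for all }z\in\R^r.
\end{equation}
For $z\in Q$ this is nonzero by Lemma~\ref{lem:scales} and \eqref{eq:Psi0}. So vectors of the second kind lie in $\pm C^*$, and each is parallel to some $\hat z'$ with $z'\in Q$.

Up to scalars, $G_i$ maps both kinds to the first kind, while $G_i^T$ and $R$ map both kinds to the second. Let $X$ be the closure of the set of unit vectors parallel to a vector of either kind. Then $X$ is compact, has nonempty interior in the sphere, and is invariant under $x\mapsto Ax/\|Ax\|$ for $A\in\cG$. Let $X'$ be the corresponding set for $\cG^T$. A vector $y$ is \emph{transversal} to $X$ if $y^Tx\ne0$ for all $x\in X$.

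\begin{lemma}[Transversality]\label{lem:transversal}
If the data are aperiodic, then for every $P\in\Sigma(\cG)$ the vector $\ell_P$ is transversal to $X$, and $v_P$ is transversal to $X'$. If $N<\infty$, then $y^Tx\ne0$ for all $x\in X$ and $y\in X'$.
\end{lemma}

\begin{proof}
By Remark~\ref{rmk:symmetry}, it suffices to treat $\ell_P$ in the first claim. If $y$ is transversal to $X$, so is $V^Ty$ for each product $V$. Since $\ell_{UV}$ is parallel to $V^T\ell_{VU}$, we may permute the factors of $P$ cyclically. Lemma~\ref{lem:blocks} leaves three cases.

\begin{enumerate}[label=(\arabic*)]
\item $P=G_v$. Then $\ell_P=\pm e$. We have $e^T\hat p=1$ for vectors of the first kind, and $|e^Tx|\ge\frac12\|x\|$ for those of the second.

\item $P$ is a product of blocks, the last of which is $W=G_w^TJ_\iota G_{w'}$. Then $\ell_P$ is parallel to $y=W^T\hat z$ for some $z\in Q$. As $y\in\pm\inte C$, we have $|y^Tx|\gtrsim\|x\|$ on $\pm C^*$, which covers the second kind. By \eqref{eq:block}, $y^T\hat p$ is a fixed nonzero multiple of $\Psi_\iota(\phi_w(z),\phi_{w'}(p))$. This does not vanish on the compact set $Z$, by \eqref{eq:Psi0}, \eqref{eq:scales} and $\xi(\phi_w(z))>0$.

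\item $P=G_v^T$. Then $\ell_P$ is parallel to $\hat z$, where $z=\lim_j\phi_{v^j}(0)\in Z$ is the fixed point of $\phi_v$. The first kind is covered by \eqref{eq:Psi0}. For $x=G_w^TJ_\iota\hat p$, formula \eqref{eq:second} gives
\begin{equation}\label{eq:ratio}
\frac{|\hat z^Tx|}{\|x\|}\ge\frac{|\hat z^Tx|}{2|e^Tx|}=\frac{|\Psi_\iota(\phi_w(z),p)|}{2|\Psi_\iota(\phi_w(0),p)|}.
\end{equation}
For $\iota=0$ this is bounded away from zero by \eqref{eq:Psi0}. Let $\iota=1$. By aperiodicity, the prefixes of $vvv\cdots$ that occur in $\omega|N$ have length at most some $L$. Hence $n(wv^j)\le n(w)+L$ for all $w$ and $j$. Letting $j\to\infty$ in \eqref{eq:depth}, we obtain
\[
\xi(\phi_w(z))\ge\tfrac12B^{-n(w)-L}\ge\frac{\xi(\phi_w(0))}{4DB^L}.
\]
By \eqref{eq:scales}, the right side of \eqref{eq:ratio} is at least $(48\beta DB^L)^{-1}$, for all $w$ and $p$.
\end{enumerate}

Now let $N<\infty$. Then $\xi\ge\frac12B^{-N}$ on $Z$, so
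\begin{equation}\label{eq:uniform}
|\Psi_\iota|\asymp1\qquad\text{on }Z\times Z,\quad\iota\in\{0,1\}.
\end{equation}
By \eqref{eq:second}, $|\hat z^Tx|\asymp\mu_w\asymp\|x\|$ for all $x$ of the second kind and all $z\in Q\cup Z$. Each vector $y$ of either kind for $\cG^T$ is parallel to such a $\hat z$. Thus $|y^Tx|\gtrsim\|x\|\|y\|$ when $x$ is of the second kind. The same holds by symmetry when $y$ is of the second kind, and by \eqref{eq:Psi0} when both are of the first. The estimate passes to the closures.
\end{proof}

\begin{lemma}[The cone]\label{lem:cone}
The family $\cF$ has an invariant cone $K$ with the following property. Suppose that $U_j\in\Sigma(\cG)$ and $U_j/\|U_j\|\to xy^T$, where $x$ is transversal to $X'$ and $y$ is transversal to $X$. Then $\widetilde U_j$ is $K$-positive for all large $j$.
\end{lemma}

\begin{proof}
Let $K_0$ be the set of nonnegative combinations of the matrices $xx^T$, $x\in X$. It is closed, since these matrices form a compact set and have trace one. Let $K$ consist of the symmetric matrices $S$ for which some $S_0\in K_0$ satisfies
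\begin{equation}\label{eq:K}
\tfrac12\,y^TS_0y\le y^TSy\le2\,y^TS_0y\qquad\text{for all }y\in X'.
\end{equation}
The set $K$ is convex and positively homogeneous. It is invariant for $\cF$ by the invariance of $X$ and $X'$. Since $X'$ has nonempty interior, $S\mapsto\max_{y\in X'}|y^TSy|$ is a norm. Therefore $K$ is salient, and \eqref{eq:K} implies $\|S\|\asymp\|S_0\|$, which shows that $K$ is closed. It is solid because it contains $K_0$ and $X$ has nonempty interior.

Let $U_j$, $x$, $y$ be as in the statement, with $\|x\|=\|y\|=1$. Applying $U_j$ to a point of $X$ and passing to the limit shows that $x\in X$. Similarly $y\in X'$. With $S_0=xx^T$, the inequalities \eqref{eq:K} hold for all $S$ near $xx^T$, because $x$ is transversal to the compact set $X'$. So $xx^T\in\inte K$.

If $S\in K\setminus\{0\}$, then the matrix $S_0$ in \eqref{eq:K} is nonzero, and $y^TSy\ge\frac12y^TS_0y>0$ because $y$ is transversal to $X$. Hence the limit $S\mapsto(y^TSy)\,xx^T$ of $\widetilde U_j/\|U_j\|^2$ is $K$-positive. This is an open condition, and the claim follows.
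\end{proof}

\begin{lemma}[Primitivity]\label{lem:primitive}
If the data are aperiodic, then $\cF$ is productwise primitive on $K$.
\end{lemma}

\begin{proof}
Each $P\in\Sigma(\cG)$ is asymptotically rank-one, so $P^{2j}/\|P^{2j}\|$ converges to $v_P\ell_P^T$ or to its negative. Apply Lemmas~\ref{lem:transversal} and~\ref{lem:cone}.
\end{proof}

\begin{lemma}[Finite words]\label{lem:finite}
If $N<\infty$, then $\cG$ is $1$-dominated and $\cF$ has a strictly invariant cone.
\end{lemma}

\begin{proof}
Let $O$ be the open $\eta$-neighbourhood of $Z$. By \eqref{eq:uniform}, we can choose $\eta>0$ so that $\Psi_0$ and $\Psi_1$ have no zero on $\overline O\times\overline O$. Since the maps $\phi_i$ are contractions, $\phi_i(Q\cup\overline O)\subset O$ for $i\in I_0$. Set $M=M_1\cup M_2$, where
\[
M_1=\{t\hat p:\ t\ne0,\ p\in\overline O\},\qquad M_2=\{x:\ \hat z^Tx\ne0\text{ for all }z\in O\cup\inte Q\}.
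\]
For a nonzero affine function, having a zero in a given open set is an open condition. So $M_2$, like $M_1$, is relatively closed in $\R^{r+1}\setminus\{0\}$. Moreover $M_2\subset\pm C^*$. Every vector of $M$ is therefore parallel to some $\hat p$ with $p\in Q\cup\overline O$. Hence $M$ is disjoint from $e^\perp$, and $G_iM\subset\inte M_1$.

Let $x$ belong to $M_2$, $J_0M_1$ or $J_1M_1$. Then $z\mapsto\hat z^Tx$ has no zero in $O$, so $z\mapsto\hat z^TG_i^Tx$ has no zero in the compact set $Q\cup\overline O$. Thus $G_i^Tx\in\inte M_2$. It follows that $G_i^TM$ and $RM$ lie in $\inte M_2$. So $M$ is a multicone, and $\cG$ is $1$-dominated.

Suppose that there were products $U_j\in\Sigma_j(\cG)$, $j\ge1$, with $\widetilde U_j$ not $K$-positive. By domination, a subsequence of $U_j/\|U_j\|$ converges to $xy^T$ for some unit vectors $x,y$. The sets $X$ and $X'$ are invariant and span $\R^{r+1}$, so $x\in X$ and $y\in X'$. The last part of Lemma~\ref{lem:transversal} and Lemma~\ref{lem:cone} now give a contradiction. Hence $\cF$ is uniformly primitive on $K$, and Proposition~\ref{prop:standard}(1) applies.
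\end{proof}

\begin{lemma}[Infinite words]\label{lem:infinite}
Theorem~\ref{thm:main}(d) holds.
\end{lemma}

\begin{proof}
The value of $\lsr(\cF)$ follows from part (a). For $k\ge2$, split $P_k=U_kV_k$ with
\[
U_k=G_{\omega_1\cdots\omega_{k-1}}^T\in\Sigma_{k-1}(\cG),\qquad V_k=RG_{\omega_1\cdots\omega_{k-1}}\in\Sigma_k(\cG).
\]
Since $R$ is invertible, $\|U_k\|\asymp\|V_k\|\gtrsim\beta^{h(k)}$. On the other hand, $\|P_k\|\lesssim\beta^{2h(k)-2k}$ by \eqref{eq:Pk}. By Lemma~\ref{lem:quasi}, $\cG$ is not $1$-dominated.

Let $a$ be a positive antinorm on an invariant cone of $\cF$, and let $S$ be an interior point of this cone. By \eqref{eq:interior},
\[
a(\widetilde U_k)\le\frac{a(\widetilde P_kS)}{a(\widetilde V_kS)}\asymp\frac{\|P_k\|^2}{\|V_k\|^2}\lesssim\beta^{2h(k)-4k}.
\]
Hence $\liminf_k\alpha_k(\cF)\le\beta^{2\theta-4}$. The matrices are invertible and $a$ is positive, so $\alpha_1(\cF)>0$. Theorem~\ref{thm:GZ} then gives $\alpha(\cF)=\lim_k\alpha_k(\cF)\le\beta^{-2}\lsr(\cF)$.
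\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{An illustrative example}\label{sec:example}

Take $r=1$, $I=I_0=\{4,5\}$, $q_i=0$ and $\mu_i=1$. Let $\omega=45545445\cdots$ be the Thue--Morse word, the fixed point of the substitution $4\mapsto45$, $5\mapsto54$ that begins with $4$. By Thue's theorem it contains no cube $vvv$ \cite[Chapter~2]{Lo}. For an integer $\beta\ge160$, the construction gives $\tau=\sum_{n\ge0}\omega_n\beta^{-2n}$ and
\[
G_i=\begin{pmatrix}1&0\\i&\beta^{-2}\end{pmatrix},\qquad J=\begin{pmatrix}\tau^2-\beta\tau&\beta-1-\tau\\1-\tau&1\end{pmatrix}.
\]
The family $\cF$ consists of the operators $S\mapsto ASA^T$ on symmetric $2\times2$ matrices, with
\[
A\in\{G_4,\ G_5,\ G_4^T,\ G_5^T,\ 4\beta\,G_4^TJG_4\}.
\]

\begin{theorem}\label{thm:three}
This family of five invertible real $3\times3$ matrices is productwise primitive on a cone. For every positive antinorm on every invariant cone,
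\[
\alpha(\cF)\le\beta^{-4},\qquad\text{whereas}\qquad\lsr(\cF)=\beta^{-2}.
\]
In contrast, if a family is productwise primitive on a polyhedral cone, in particular on any cone in dimension $d\le2$, then $\alpha=\lsr$ for every positive antinorm on that cone.
\end{theorem}

\begin{proof}
The data are aperiodic, $N=\infty$ and $h\equiv0$. Apply Theorem~\ref{thm:main}(b) and (d). The last claim follows from Proposition~\ref{prop:standard}(1),(2) and Theorem~\ref{thm:GZ}.
\end{proof}

With a fixed positive antinorm, the two bounds of the Gripenberg-like algorithm thus stay a factor at least $\beta^2$ apart forever. Passing to the transposed family, which is the remedy used in \cite{GM} when \eqref{H} fails, does not help, by Remark~\ref{rmk:symmetry}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Applications to rational families}\label{sec:rational}

In the previous example the word $\omega$ is stored in the irrational number $\tau$. We now take $r=2$ and use the second coordinate to make $\tau$ an integer.

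\subsection{Queue automata}

A \emph{queue automaton} has finitely many states and a finite alphabet $\Gamma$. An \emph{instruction} is a pair $i=(q,x)$ of a state and a symbol. To each instruction are assigned a next state $q_i$ and a nonempty word $o_i=o_{i,1}\cdots o_{i,|o_i|}$ over $\Gamma$. In one step, the automaton in state $q$ removes the first symbol $x$ of its queue, appends $o_i$, and moves to $q_i$.

We start from a queue of length one, and let $\omega_n=(q^{(n)},x_n)$ be the instruction used at step $n\ge0$. Symbols are removed in the order in which they were appended, so
\begin{equation}\label{eq:queue}
x_1x_2x_3\cdots=o_{\omega_0}o_{\omega_1}o_{\omega_2}\cdots.
\end{equation}

Number the symbols $0,\dots,|\Gamma|-1$, and number the states by distinct multiples of $|\Gamma|$ that are at least $4$. Identify the instruction $(q,x)$ with the integer $q+x$. Let $I$ be the set of instructions, let $D=\max I$, choose an integer $\beta\ge32D$, and put
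\[
\gamma_i=\sum_{j=1}^{|o_i|}o_{i,j}B^{1-j},\qquad\kappa_i=B^{1-|o_i|}.
\]
The parameters $q_i,\gamma_i,\kappa_i$ are rational and lie in the ranges required in Section~\ref{subsec:basic}.

\begin{lemma}[Rationality]\label{lem:rational}
For these data and $r=2$ we have $\tau=\omega_0$. In particular, $\cG$ and $\cF$ are rational, and can be computed from the automaton, $\beta$, $I_0$ and the weights.
\end{lemma}

\begin{proof}
Let $s_n=q^{(n)}+\sum_{j\ge0}x_{n+j}B^{-j}$, and let $u_n$ be the number whose base $B$ expansion is $0.o_{\omega_n}o_{\omega_{n+1}}\cdots$. This sequence is bounded. It satisfies $(s_n,u_n)=\phi_{\omega_n}(s_{n+1},u_{n+1})$, since $q_{\omega_n}=q^{(n+1)}$. So it is the sequence $p_n$. By \eqref{eq:queue}, $u_0=\sum_{j\ge1}x_jB^{-j}$. Hence $\tau=s_0-u_0=q^{(0)}+x_0=\omega_0$.
\end{proof}

A \emph{counter program} acts on finitely many counters with values in $\N$. The input $\nu$ is placed in the first counter, and the others start at zero. Each line is of one of three types: increment a counter and jump; decrement a counter if it is nonzero, and branch according to whether it was; or stop. Such programs compute all partial computable functions \cite{Mi}.

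We declare each line other than a stop to be heavy or light, and to be \emph{growing} or not. Increments must be growing.

\begin{lemma}[Simulation]\label{lem:simulation}
For every such program there is a queue automaton, with weights and a set $I_0$, in which only the word $o_{\omega_0}$ depends on the input $\nu$, computably, and which has the following properties.
\begin{enumerate}[label=(\arabic*)]
\item The word $\omega|N$ consists of one heavy letter, followed by one \emph{sweep} for each executed line other than a stop. In particular, $N<\infty$ if and only if the program stops.
\item The letters of a sweep are all heavy or all light, like its line. A sweep has length $L$, where $L$ starts at $\nu+1$, doubles after each growing line, and is otherwise unchanged.
\item If the program stops or executes infinitely many growing lines, the data are aperiodic.
\end{enumerate}
\end{lemma}

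\begin{proof}
A symbol consists of a pattern bit, one bit for each counter, and an optional end mark. At the start of a sweep, the queue has $L$ symbols and only the last is marked. The pattern bits spell the prefix of length $L$ of the Thue--Morse word $0110\cdots$. The value of each counter is the number of symbols in which its bit is set. The initial instruction $\omega_0$ uses a state of its own and writes this queue for the input $\nu$, with $L=\nu+1$.

During a sweep, the state holds the current line and a flag recording whether the counter has been changed. The automaton copies symbols up to and including the marked one. On a growing line, it follows each copy by a fresh symbol with the opposite pattern bit and no counter bit set, and moves the end mark to the last fresh symbol. This applies the Thue--Morse substitution to the pattern. An increment sets the relevant bit in the first fresh symbol. A decrement clears the first set bit of its counter, if there is one. At the end mark, the line and the updated flag determine the next line.

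An instruction is heavy or light like the line in its state, and $\omega_0$ is heavy. All remaining instructions, including those of the stop lines, are heavy, copy their symbol and keep their state. Let $I_0$ consist of the instructions whose state is not that of a stop line. This gives (1) and (2).

In (3), we may assume that $N=\infty$, so $L\to\infty$. If all powers of $v$ occurred in $\omega$, then $v^6$ would occur arbitrarily late, and hence inside two consecutive sweeps. One of them would contain $v^3$. Its pattern bits would then form a cube in the Thue--Morse word, which is impossible.
\end{proof}

By (2), if the current length is $L$, then the initial letter and all completed growing sweeps have total length at most $L$. We use this in both constructions below.

\subsection{The cost under a strictly invariant cone}

Let $|\cF|$ be the number of bits needed to write a rational family. We say that an antinorm has \emph{complexity at most $n$} if its graph is a Boolean combination of at most $n$ polynomial inequalities of degree at most $n$, with arbitrary real coefficients. In a fixed dimension, the complexity of a polytope antinorm on a polyhedral cone is bounded by a computable function of the numbers of vertices and extreme rays.

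\begin{theorem}\label{thm:cost}
There is an integer $m$ with the following property. Let $\mathfrak P$ be the class of families of at most $m$ invertible rational $6\times6$ matrices that have a strictly invariant cone. Let $\delta\in(0,1)$ be rational, and let $f\colon\N\to\N$ be any computable function.
\begin{enumerate}[label=(\alph*)]
\item Some $\cF\in\mathfrak P$ has $\lsr(\cF)<\delta$, although $\rho(P)\ge1$ for all products of degree at most $f(|\cF|)$.
\item Some $\cF\in\mathfrak P$ has $\lsr(\cF)=1$, attained by a member of $\cF$, although $\alpha_k(\cF)<\delta$ for all $k\le f(|\cF|)$ and all antinorms of complexity at most $f(|\cF|)$ on any invariant cone.
\item No algorithm that receives the matrices of $\cF\in\mathfrak P$ distinguishes $\lsr(\cF)=1$ from $\lsr(\cF)<\delta$ within $f(|\cF|)$ steps.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(\varphi_\nu)$ be a standard enumeration of the partial computable functions. Let $E_0$ be the set of $\nu$ with $\varphi_\nu(\nu)=0$, and $E_1$ the set of $\nu$ for which $\varphi_\nu(\nu)$ is defined and nonzero. By the classical diagonal argument, no decidable property holds throughout $E_0$ and fails throughout $E_1$. Indeed, if $\varphi_j$ were its indicator function, both values of $\varphi_j(j)$ would be contradictory.

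Consider a program that computes $\varphi_\nu(\nu)$ using only heavy growing lines. If the result is $0$, it stops. If the result is nonzero, it executes four light, non-growing lines and stops. Apply Lemma~\ref{lem:simulation} and fix $\beta>\max\{32D,1/\delta\}$. By Lemma~\ref{lem:rational}, we obtain rational families $\cG_\nu$ and $\cF_\nu$, computable from $\nu$. They have at most $m=2|I_0|+1$ members, and $m$ depends on neither $\nu$ nor $\delta$. By Theorem~\ref{thm:main}(c), $\cF_\nu\in\mathfrak P$ for $\nu\in E_0\cup E_1$.

If $\nu\in E_0$, all letters of $\omega|N$ are heavy. So $\theta=1$, and $\lsr(\cF_\nu)\ge1$ by Theorem~\ref{thm:main}(a). The set $I_0$ contains a light letter $i$, and $\rho(\widetilde G_i)=1$. Hence $\lsr(\cF_\nu)=1$.

If $\nu\in E_1$, let $L$ be the final length of the queue. Then $h(N)\le L$ and $N=h(N)+4L\le5L$. Theorem~\ref{thm:main}(a) with $k=N$ gives
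\[
\lsr(\cF_\nu)\le\beta^{(6-16L)/(2N-1)}\le\beta^{-1}<\delta.
\]

(a) The property that all products of $\cF_\nu$ of degree at most $f(|\cF_\nu|)$ have spectral radius at least $1$ is decidable. It holds throughout $E_0$, so it also holds for some $\nu\in E_1$.

(b) Consider the property that $\alpha_k(\cF_\nu)\ge\delta$ for some $k\le f(|\cF_\nu|)$ and some antinorm of complexity at most $f(|\cF_\nu|)$ on an invariant cone. The inequality means that $a(Px)\ge\delta^ka(x)$ for all $P\in\Sigma_k$ and all $x$ in the cone. There are finitely many choices of $k$ and of the Boolean combination, and the coefficients are finitely many real variables. The property is therefore a first-order sentence over the ordered field of reals, computable from $\nu$, and it is decidable by Tarski's theorem \cite{Ta}. It fails throughout $E_1$ by Theorem~\ref{thm:GZ}, so it also fails for some $\nu\in E_0$.

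(c) Running such an algorithm on $\cF_\nu$ for $f(|\cF_\nu|)$ steps would give a decidable property separating $E_0$ from $E_1$.
\end{proof}

\begin{remark}
The LSR can be approximated on $\mathfrak P$ from the matrices alone. A strictly invariant cone can be replaced by a nearby rational polyhedral one, which can be found by enumeration. Then Theorem~\ref{thm:GZ} applies with a linear antinorm. Theorem~\ref{thm:cost} is thus a lower bound for a solvable problem. Part (a) concerns the upper bounds in \cite{GM}, and does not depend on the cone or on how the antinorm is updated. Part (b) shows that knowing an optimal product does not make the lower bound cheap.
\end{remark}

\subsection{Undecidability of the assumption and of domination}

\begin{theorem}\label{thm:undecidable}
Let $m$ be as in Theorem~\ref{thm:cost}.
\begin{enumerate}[label=(\alph*)]
\item For families of at most $m$ invertible rational $6\times6$ matrices, each of the following properties is undecidable, even if the family is known to be productwise primitive on some cone:
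\begin{itemize}
\item some cone is strictly invariant;
\item some invariant cone satisfies \eqref{H};
\item $\alpha(\cF)=\lsr(\cF)$ for some positive antinorm on an invariant cone.
\end{itemize}
\item For all fixed $d\ge3$ and $1\le k<d$, it is undecidable whether a family of at most $m$ invertible rational $d\times d$ matrices is $k$-dominated.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the families $\cG_\nu$ and $\cF_\nu$ of the previous proof. If $\varphi_\nu(\nu)$ is undefined, the program executes heavy growing lines forever. So the data are aperiodic for every $\nu$, and $\cF_\nu$ is always productwise primitive.

(a) Each property implies the next, by Proposition~\ref{prop:standard}(1) and Theorem~\ref{thm:GZ}. If the program stops, the first property holds by Theorem~\ref{thm:main}(c). Otherwise $N=\infty$ and $h(j)=j$ for all $j$, so the last one fails by Theorem~\ref{thm:main}(d). Deciding any of them would solve the halting problem.

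(b) For the same reasons, the $3\times3$ family $\cG_\nu$ is $1$-dominated if and only if the program stops. Let $k\le d-2$, and compute an integer $T$ bounding $\|A\|$ and $\|A^{-1}\|$ for all $A\in\cG_\nu$. Replace each $A$ by
\[
T\,\mathrm{Id}_{k-1}\oplus A\oplus T^{-1}\mathrm{Id}_{d-k-2}.
\]
The ratio $\sigma_{k+1}/\sigma_k$ of a new product equals the ratio $\sigma_2/\sigma_1$ of the original one. This proves the claim for $k\le d-2$. The case $k=d-1$ follows from the case $k=1$ by taking inverses.
\end{proof}

\subsection{Removing the closure}

Under \eqref{H}, the LSR of a family with computable entries is computable, by Proposition~\ref{prop:standard}(3). Without the closure this is false, so the failure in Theorem~\ref{thm:three} is not a defect of antinorms alone.

\begin{theorem}\label{thm:uncomputable}
There is a family of invertible rational $6\times6$ matrices that is productwise primitive on a cone and whose LSR is not computable. There is also such a family of invertible $3\times3$ matrices with computable entries, but none in smaller dimension.
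\end{theorem}

\begin{proof}
Let $\theta_*$ be the sum of $4^{-\nu-1}$ over all $\nu\ge0$ for which $\varphi_\nu(\nu)$ is undefined. This number is not computable. It is the limit of a computable non-increasing sequence of rationals $\theta_j\in(0,1/3]$. For $j\ge1$, put
\[
a_j=\lceil(j+2)\theta_j\rceil,\qquad b_j=j+2-a_j.
\]
Both are at least $1$.

Consider a program that runs through stages $j=1,2,\dots$. In stage $j$ it loads $a_j-1$ and $b_j-1$ into two reserved counters, using heavy growing lines. It empties the first counter by repeating a heavy non-growing decrement until the counter is found to be zero. It then does the same for the second counter with a light non-growing decrement. So the stage ends with a \emph{burst} of $a_j$ heavy sweeps followed by $b_j$ light sweeps, all of the same length $L_j$. By Lemma~\ref{lem:simulation}, with any fixed input, $N=\infty$ and the data are aperiodic.

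All letters outside the bursts are heavy. In each burst the heavy letters come first and have proportion at least $\theta_*$. Hence $h(k)\ge\theta_*k$ for all $k$.

Loading the counters in stage $j$ takes at least $j$ increments, so $L_{j-1}\le2^{-j}L_j$. The earlier bursts therefore have total length at most $j(j+2)2^{-j}L_j\le2L_j$. The other letters before burst $j$ number at most $L_j$. If $k_j$ is the time at which burst $j$ ends, then
\[
\frac{h(k_j)}{k_j}\le\frac{(3+a_j)L_j}{(j+2)L_j}\longrightarrow\theta_*.
\]
Thus $\theta=\liminf_kh(k)/k=\theta_*$. By Theorem~\ref{thm:main}(b) and (d), $\cF$ is productwise primitive and $\lsr(\cF)=\beta^{2\theta_*-2}$, which is not computable.

For $r=2$, the family is rational by Lemma~\ref{lem:rational}. For $r=1$, the number $\tau=s_0$ is computable because $\omega$ is. In dimension at most two all cones are polyhedral, and Proposition~\ref{prop:standard} shows that the LSR is computable.
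\end{proof}

\subsection{Regularization}

When \eqref{H} fails, it is proposed in \cite{GM} to replace $\cF=\{A_i\}$ by $\cF_\eps=\{A_i+\eps\Delta_i\}$ with positive matrices $\Delta_i$. For nonnegative families, the authors ask whether the resulting error is $c\eps+O(\eps^2)$. On general cones the error need not obey any computable estimate, even if the spectral radius of each single product is analytic in $\eps$ near $0$.

\begin{corollary}\label{cor:regularization}
Let $\cF$ be the rational family of Theorem~\ref{thm:uncomputable}, let $K$ be any invariant cone, and let the $\Delta_i$ be $K$-positive. Then $\lsr(\cF_\eps)$ converges to $\lsr(\cF)$ from above as $\eps\downarrow0$. However, there is no computable sequence of rationals $\psi_n\to0$ such that
\[
\lsr(\cF_{1/n})-\lsr(\cF)\le\psi_n\qquad\text{for all }n\ge1.
\]
\end{corollary}

\begin{proof}
Choose rational vectors $x_0\in\inte K$ and $y_0\in\inte K^*$, so small that each $\Delta_i-x_0y_0^T$ is $K$-positive. Let $\cF'_\eps=\{A_i+\eps x_0y_0^T\}$ and $g(P)=y_0^TPx_0$. By \eqref{eq:interior}, $g(P)\asymp\|P\|$ for matrices leaving $K$ invariant. Also, $g$ does not decrease when such a matrix is added to a factor of a product. Hence
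\[
\lsr(\cF)\le\lsr(\cF'_\eps)\le\lsr(\cF_\eps).
\]
The convergence follows, since $\lsr$ is upper semicontinuous by \eqref{eq:lsr}.

For $A\in\cF'_\eps$ and products $P,P'$ of $\cF'_\eps$, we have $g(PAP')\ge\eps\,g(P)g(P')$. Let $g_k(\eps)$ be the minimum of $g$ over $\Sigma_k(\cF'_\eps)$. Iterating the inequality gives $\lsr(\cF'_\eps)\ge(\eps g_k(\eps))^{1/(k+1)}$, and the right side tends to $\lsr(\cF'_\eps)$ as $k\to\infty$. If the sequence $\psi_n$ existed, we would have
\[
\lsr(\cF)=\sup_{n,k\ge1}\Bigl[\bigl(g_k(1/n)/n\bigr)^{1/(k+1)}-\psi_n\Bigr].
\]
Together with \eqref{eq:lsr}, this would approximate $\lsr(\cF)$ computably from both sides, contradicting Theorem~\ref{thm:uncomputable}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusive remarks}\label{sec:conclusion}

On general cones, the convergence theorem of \cite{GM} reaches the limit of computability. If all products of some common degree are $K$-positive, then it applies, but with no computable bound on the cost in terms of the matrices. If each product merely has a $K$-positive power, then the LSR may be uncomputable. No algorithm tells the two situations apart.

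These results depend on the freedom to choose the cone. They give no lower bound for nonnegative matrices, and the size $|\cF|$ in Theorem~\ref{thm:cost} does not include a description of a strictly invariant cone. We have not determined whether Theorems~\ref{thm:cost}, \ref{thm:undecidable}(a) and~\ref{thm:uncomputable} hold for rational families in dimensions three to five, or whether domination is decidable for rational $2\times2$ families.

\end{document}
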